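\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb,mathrsfs,hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\dd}{{\rm d}}
\newcommand{\pd}{\partial}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{Slightly Incomplete Preferences without Commitment:\\ Arbitrary Portfolio Rules and Asset Prices\\ up to a Late Stopping Time}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the consumption--investment problem in a complete It\^o market for an investor who has several utility criteria and cannot commit to one weighting of them. Given his own future behavior, each action must be optimal for some weight against bounded deviations of infinitesimal duration. We assume smooth, strictly concave utilities, an integrability condition, and enough linearly independent criteria. With one good, four are enough, and they may be arbitrarily close to each other. We prove that every smooth spending and portfolio rule is then followed exactly, at all wealth levels, by such an investor up to a stopping time that is close to the horizon with high probability. From that time he follows the classical optimal plan for a weight determined by his wealth at that time. All his weights stay uniformly close to one fixed weight. In a one-good exchange economy whose benchmark equilibrium satisfies the assumptions, every interest rate process, every market price of risk, and every positive continuous allocation arise together in equilibrium up to such a time, for suitable initial holdings. A converse bounds the error in the Euler equation by the variation of the weights times the wealth sensitivity of the final continuation values, with a constant depending on the rule. The main proof is a convex integration in the wealth variable.
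\end{abstract}

\section{Introduction}\label{s:1}

An investor with imprecise tastes compares consumption plans by a family of expected utilities and leaves two plans unranked when the family disagrees. \cite[Xia, 2023]{X} solves Merton's problem for such an investor, obtaining one optimal plan for each weight on the family. That paper gives two reasons for wanting all of these plans. The investor may move between weights as time passes. Such moves might also leave a trace in equilibrium asset prices, from which incompleteness of preferences could be tested and told apart from their variation over time. It names this test as the eventual goal of the theory.

Each of the plans characterized there uses a single weight functional, chosen at date zero. We ask which portfolios and prices are possible when the weight is chosen anew at every date, by an investor who foresees that this will happen.

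An illustration shows how much this matters. A representative investor consumes a dividend that follows a geometric Brownian motion with volatility $2\%$. He has power utility and knows only that his relative risk aversion lies in $[2,2.01]$. If he commits to a weight, the equilibrium Sharpe ratio lies in $[0.04,0.0402]$ at all times. We show that without commitment it can be $0.5$, or $-10$, or any other square-integrable process, until shortly before the horizon and with probability close to one. The interest rate is equally arbitrary. Yet the investor forecasts prices and his own behavior correctly, and each of his actions is strictly optimal for his current weight.

The paper makes three contributions.
\begin{itemize}
\item Under Assumptions \ref{as:1} and \ref{as:2} (regularity, and linear independence of sufficiently many criteria), every smooth spending and portfolio rule is sequentially optimal up to a late stopping time, with weights arbitrarily close to a constant (Theorem \ref{thm:1}).
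\item With one good, if those assumptions hold in a benchmark equilibrium, then all interest rates, market prices of risk, and positive continuous allocations occur in equilibrium up to such a time, for suitable initial holdings (Theorem \ref{thm:2}). Over that period, prices alone can neither bound the degree of incompleteness from below by a positive amount nor reveal time variation in the criteria.
\item For a given rule, the Euler equation holds approximately if the weights vary little and the final continuation values have bounded sensitivity to wealth (Theorem \ref{thm:3}). This identifies an additional hypothesis on which a test can rest.
\end{itemize}

The scope of the first two results is limited in three further ways. Sequential optimality is the usual continuous-time notion, in which deviations are bounded and their duration tends to zero. The weights are close to a constant in the supremum norm, but they oscillate quickly as functions of wealth. Finally, after the stopping time the strategy generally remembers the wealth held at that time.

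\subsection{Literature review}

Expected multi-utility goes back to \cite[Aumann, 1962]{A} and \cite[Dubra et al., 2004]{DMO}, and its counterpart for beliefs to \cite[Bewley, 2002]{B}. Portfolio choice with such preferences is studied in \cite[Hamel and Wang, 2017]{HW}, \cite[Rudloff and Ulus, 2021]{RU}, and \cite[Xia, 2023]{X}. Equilibria are studied in \cite[Rigotti and Shannon, 2005]{RS}, \cite[Dana and Riedel, 2013]{DR}, and \cite[Carlier and Dana, 2013]{CD}. In those models plans are chosen once, and the indeterminacy of prices comes from selecting one utility or prior for each agent.

It is known that backward induction with incomplete preferences can produce a dominated outcome; see \cite[Jaffray, 1999]{J} and \cite[Gustafsson, 2022]{G}. Our question is how large the set of outcomes is in a competitive market. We use the consistent planning of \cite[Strotz, 1955]{S}, in the continuous-time form of \cite[Ekeland and Lazrak, 2010]{EL} and \cite[Bj\"ork et al., 2017]{BKM}; \cite[He and Zhou, 2021]{HZ} is a survey. In that literature, \cite[Krusell and Smith, 2003]{KS} and \cite[Ekeland and Lazrak, 2010]{EL} find continua of equilibria over an infinite horizon. \cite[O'Donoghue and Rabin, 1999]{OR} show that a small present bias can cause large losses, and \cite[Zhang, 2023]{Z} exhibits a unique equilibrium that is dominated. Exogenously fluctuating risk aversion is treated in \cite[De Gennaro Aquino et al., 2025]{DDHS}. The moving weights of \cite[Karnam et al., 2017]{KMZ} and \cite[Kov\'a\v{c}ov\'a and Rudloff, 2021]{KR} serve a different purpose from ours: they keep an initially optimal plan optimal.

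Two ideas in the proof are borrowed. Multiplicity at the end of a finite horizon is used to discipline earlier play in \cite[Beno\^it and Krishna, 1985]{BK}. Small, fast oscillations are used to prescribe derivatives in the convex integration of \cite[Nash, 1954]{N} and \cite[Gromov, 1986]{Gr}. Our conclusion on prices resembles that of \cite[Constantinides and Duffie, 1996]{CDu}, who obtain a large class of state prices by choosing uninsurable income shocks. Here markets are complete, and the criteria and the aggregate endowment are fixed before the prices are prescribed. We know of no earlier result of this kind for incomplete preferences.

\subsection{How slight indecisiveness is amplified}

Under a smooth rule, wealth paths that start from different amounts never cross. Current wealth and market history therefore identify an initial amount, which we call the \emph{label}. Following the rule keeps the label fixed, and deviating moves it.

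At a late date the investor settles on a weight for the rest of the horizon. Every choice is rational, and we let it depend on the label through a tiny, fast oscillation. Seen from an earlier date, under a slightly different weight, this acts as a small reward with a substantial slope. The slope must cancel the gain from changing consumption or any portfolio position, at every date and in every state. A single criterion cannot achieve this, since a small function cannot keep a substantial slope of one sign. With several criteria, the reward can travel around a small loop in the space of utility vectors while the earlier weights turn with it.

Three examples show the range of the result. In \textbf{Example 1} there is one good, and the imprecision concerns risk aversion, patience, or beliefs. \textbf{Example 2} has the expanding index set of the socialization example in \cite[Xia, 2023]{X}. In \textbf{Example 3} the investor is unsure only about how two goods substitute for each other, so all his criteria agree on the optimal portfolio.

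\subsection{Structure of paper}

Section \ref{s:2} sets up the model. Section \ref{s:3} states the main theorem and its ingredients and works through the examples. Section \ref{s:4} treats equilibrium prices, Section \ref{s:5} gives the converse, and Section \ref{s:6} concludes. The proofs are in Appendix \ref{A}.

\section{Problem formulation}\label{s:2}

Let $(\F_t)_{t\in[0,T]}$ be the augmented filtration of an $m$-dimensional Brownian motion $W$, and write $\E_t$ for conditional expectation given $\F_t$.

\subsection{Market setup}

There are a risk-free asset and $m$ risky assets with an invertible volatility matrix. The short rate $r$ and the market price of risk $\theta$ are progressively measurable, with
\begin{equation}\label{e:int}
\int_0^T(|r_t|+|\theta_t|^2)\,\dd t<\infty\quad\text{a.s.}
\end{equation}
The state price density solves $\dd\xi_t=-\xi_t(r_t\dd t+\theta_t\cdot\dd W_t)$ with $\xi_0=1$. There are $n\ge1$ goods, whose prices form a continuous adapted process $P$ in $\R^n_{++}$.

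We describe a portfolio by its exposure $\pi\in\R^m$ to $W$ per unit of wealth. If the investor buys the bundle $c$ and so spends $C=P\cdot c=\kappa X$, his wealth satisfies
\begin{equation}\label{e:X}
\dd X_t=X_t\big[(r_t-\kappa_t)\dd t+\pi_t\cdot(\dd W_t+\theta_t\dd t)\big].
\end{equation}
Then $\xi X+\int_0^\cdot\xi C\,\dd s$ is a nonnegative local martingale. Conversely, by martingale representation, every positive consumption plan of finite present value can be financed from that value. There is no bequest.

\subsection{Incomplete preferences}

The investor has $N$ criteria, collected in the vector
\[
u_t(c)=f(Z_t,c)\in\R^N .
\]
The factor $Z$ is a continuous adapted process in an open set $\mathcal Z\subseteq\R^d$, and $f$ is $C^\infty$ on $\mathcal Z\times\R^n_{++}$. The factor may include time, and it carries any fluctuation of the criteria. We write $\pd_cu$ for the $N\times n$ Jacobian.

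A \emph{weight} is a vector in $\R^N_{++}$ whose entries sum to one. The criteria may be elements of a larger multi-utility, or averages of its elements. A weight on them is then also a weight on the larger family, so Theorems \ref{thm:1} and \ref{thm:2} carry over to that family.

\begin{assumption}\label{as:1}
(i) For all $z\in\mathcal Z$ and $a\in\R^N_{++}$, the function $a\cdot f(z,\cdot)$ has a negative definite Hessian, and its gradient maps $\R^n_{++}$ onto itself.

(ii) The function
\[
\psi_t(a):=\max_c\{a\cdot u_t(c)-\xi_tP_t\cdot c\}
\]
satisfies $\E\int_0^T\|\psi_t\|_{C^j([1/j,j]^N)}\dd t<\infty$ for every $j\ge2$.
\end{assumption}

Let $\hat c_t(a)$ be the maximizer. For a weight $w$, the plan that maximizes expected $w\cdot u$ from a given date and wealth is $\hat c(\varsigma w)$, where $\varsigma>0$ exhausts the budget; this is the martingale method of \cite[Karatzas et al., 1987]{KLS}. We call it the \emph{$w$-optimal plan}. It remains $w$-optimal at later dates. An investor with commitment follows one such plan from date zero.

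Fix a reference weight $w^*$. The next assumption requires the criteria to be different. It places no lower bound on the size of the differences.

\begin{assumption}\label{as:2}
(i) Either $n=1$ and $N\ge4$, or $N\ge2n+d+3$ and $\pd_cf$ has rank $n$ everywhere.

(ii) For each $T'<T$, the following event has a.s.\ positive conditional probability given $\F_{T'}$: for every $\varsigma>0$, the $N$ rows of $\pd_cu_t(\hat c_t(\varsigma w^*))$ are linearly independent as functions of $t\in[T',T]$.
\end{assumption}

\subsection{Sequential optimality}

\begin{definition}\label{def:1}
A \emph{smooth rule} is a pair of progressively measurable random fields $\kappa_t(x)>0$ and $\pi_t(x)$, for $t<T$ and wealth $x>0$, for which \eqref{e:X} generates a stochastic flow $y\mapsto X_t(y)$ of increasing diffeomorphisms of $(0,\infty)$ with $X_0(y)=y$. We require that $X_t(y)$, the expenditure $C_t(y):=\kappa_t(X_t(y))X_t(y)$, and all their $y$-derivatives be jointly continuous in $(t,y)$.
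\end{definition}

Thus the path that has wealth $x$ at a stopping time $\sigma$ is $X(y)$, with label $y=X_\sigma^{-1}(x)$. Any continuous adapted $\kappa>0$ and locally square-integrable $\pi$ that do not depend on $x$ form a smooth rule. Hence every policy with positive wealth and positive continuous expenditure is the realized path of a smooth rule. Nonlinear examples are supplied by the flow theory in \cite[Kunita, 1990, Sect.\ 4.6]{K}.

\begin{definition}\label{def:2}
A \emph{strategy} consists of a smooth rule, a weight $w^0$, a stopping time $\tau<T$, and a \emph{settlement}, that is, an $\F_\tau$-measurable field of weights $\varpi(x)$ that is smooth in $x$. Before $\tau$ the investor follows the rule and buys the bundle $c_t(y)$ that maximizes $w^0\cdot u_t$ at expenditure $C_t(y)$. From $\tau$ on he follows the $\varpi(X_\tau)$-optimal plan from whatever wealth he has.
\end{definition}

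Let $\Phi(x,w)\in\R^N$ be the conditional expected utility vector of the $w$-optimal plan from wealth $x$ at $\tau$. The continuation values of a strategy at $\sigma\le\tau$ are
\begin{equation}\label{e:V}
V_\tau(x)=\Phi(x,\varpi(x)),\qquad V_\sigma(X_\sigma(y))=\E_\sigma\Big[\int_\sigma^\tau u_s(c_s(y))\dd s+V_\tau(X_\tau(y))\Big].
\end{equation}

Take a date $t$ and an $\F_t$-measurable wealth $x>0$, and work on $\{t<\tau\}$. Let $(X,c,\pi)$ be the undisturbed path from $(t,x)$. A \emph{deviation} is a pair $(\gamma,\delta)$ of bounded, adapted, right-continuous processes with values in $\R^n_{++}\times\R^m$. Until $\sigma=(t+h)\wedge\tau$ the investor, whose wealth is now $\tilde X$, consumes $\tilde c=\tilde X\gamma$ and holds the exposure $\pi+\delta$. The strategy then resumes. His gain under a weight $w$ is
\begin{equation}\label{e:G}
G_h=\E_t\Big[\int_t^\sigma w\cdot\big(u_s(\tilde c_s)-u_s(c_s)\big)\dd s+w\cdot\big(V_\sigma(\tilde X_\sigma)-V_\sigma(X_\sigma)\big)\Big].
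\end{equation}

\begin{definition}\label{def:3}
A strategy is \emph{sequentially optimal} if its values are finite and there is a progressively measurable field of weights $w_t(x)$ with the following property. For every $t$, $x$, deviation, and sequence $h\downarrow0$, the gain under $w=w_t(x)$ is well defined in $[-\infty,\infty)$ and
\[
\limsup G_h/h\le0\quad\text{a.s.\ on }\{t<\tau\}.
\]
It is \emph{strictly} sequentially optimal if the inequality is strict wherever $(\tilde c_t,\delta_t)\ne(c_t,0)$.
\end{definition}

This is the equilibrium condition of \cite[Bj\"ork et al., 2017]{BKM}, with each self free to use any weight. The strict version is in the spirit of the regular equilibria of \cite[He and Jiang, 2021]{HJ}. No condition is needed after $\tau$, because the strategy is then optimal for $\varpi(X_\tau)$ against all alternatives.

\section{Sequentially optimal rules}\label{s:3}

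\begin{theorem}\label{thm:1}
Let Assumptions \ref{as:1} and \ref{as:2} hold. For every smooth rule and every $\eps\in(0,T\wedge1)$, there is a strictly sequentially optimal strategy built on that rule such that:

(i) $\tau\le T-\eps$ and $\PP(\tau=T-\eps)\ge1-\eps$;

(ii) the weights $w^0$, $w_t(x)$, and $\varpi(x)$ lie within $\eps$ of $w^*$ for all $t<\tau$ and $x>0$, and they are smooth in $x$.

For any given initial wealth, one can also arrange that $\varpi(X_\tau)=w^*$ on the realized path.
\end{theorem}

The rule is followed exactly before $\tau$, at every wealth level. It may, for instance, sell the tangency portfolio short with tenfold leverage. The number of criteria required does not depend on the number of assets.

Once the weights are fixed, every self has complete preferences, with marginal utilities within a factor $1+O(\eps)$ of those of $w^*\cdot u$. The theorem therefore also shows that Merton's solution is unstable, as an intra-personal equilibrium, under uniformly small state-dependent perturbations of preferences.

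\subsection{The construction}

Call a random field on $(0,\infty)$ \emph{tame} if it is smooth and if, on each compact interval, it and each of its derivatives are bounded by deterministic constants. For a field that also depends on time, the bounds must hold for all $t\le\tau$. We need two properties of $\tau$. The first is boundedness.

\medskip\noindent\textbf{(B)} On $[0,\tau]$ the process $(\xi,P,Z)$ stays in a deterministic compact subset of $\R_{++}\times\R^n_{++}\times\mathcal Z$. The fields $\log X$, $\log\pd_yX$, and $\log C$ are tame.

\medskip The second says that the final weight can move the utility vector freely, apart from one direction.

\medskip\noindent\textbf{(F)} The field $\Phi(\cdot,w^*)$ is tame. For $a$ in any compact subset of $\R^N_{++}$, we have $a\cdot\Phi(x,w)\le K(1+x)$ for all $x,w$, with $K$ deterministic. Moreover, let $\eps>0$ and let $\nu\in\R^N$ satisfy $w^*\cdot\nu>0$. Then there are a deterministic function $\varrho(x)$, bounded away from zero on compact intervals, and a smooth $\F_\tau$-measurable field of weights $\bar\varpi(x,z)$, $|z|\le\varrho(x)$, such that
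\begin{equation}\label{e:F}
\bar\varpi(x,0)=w^*,\qquad|\bar\varpi-w^*|\le\eps,\qquad\Phi(x,\bar\varpi(x,z))\in\Phi(x,w^*)+z+\R\nu .
\end{equation}
The field $\Phi(x,\bar\varpi(x,z))$ and its derivatives have deterministic bounds for $x$ in compact intervals.

\begin{lemma}\label{lem:1}
Let Assumptions \ref{as:1} and \ref{as:2}(ii) hold, and let $T'<T$. There are countably many continuous adapted processes on $[0,T']$ such that (F) holds at every stopping time $\tau\le T'$ up to which each of them is bounded.
\end{lemma}

The earlier weights will ignore the direction $\nu$. They must also be able to turn in a plane without changing current marginal utilities. The next lemma provides room for both.

\begin{lemma}\label{lem:2}
Let Assumptions \ref{as:1}(i) and \ref{as:2}(i) hold, and let $w^0\ne w^*$ be a weight. There are vectors $\nu,e_1,e_2$ orthogonal to $w^0$, with $w^*\cdot\nu>0$, such that the matrix $[\pd_cf(z,c),\nu,e_1,e_2]$ has rank $n+3$ for all $(z,c)$.
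\end{lemma}

\begin{proposition}\label{pro:1}
Let Assumptions \ref{as:1} and \ref{as:2}(i) hold. Suppose that a smooth rule and a stopping time $\tau<T$ satisfy (B) and (F). For all $\eps,y_0>0$ they can be completed to a strictly sequentially optimal strategy that satisfies (ii) of Theorem \ref{thm:1}, has $V_\tau$ tame, and has $\varpi(X_\tau(y_0))=w^*$.
\end{proposition}

The key step is to write the random marginal value of the label as the average of a loop. At each point of the loop, all the randomness lies along one deterministic direction, and the earlier weight is chosen orthogonal to it. Under that weight, the marginal value of wealth has the same relative exposure to market risk as $\xi$. This gives all $m$ first-order conditions for the portfolio at once.

\subsection{Examples}

In all three examples $r$ and $\theta$ are bounded, so $\sup_t\xi_t^{\pm1}$ have all moments. The weight $w^*$ is arbitrary.

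\medskip\textbf{Example 1. (Risk aversion, patience, or beliefs)}\quad Let $n=1$, $P\equiv1$, $N=4$, and
\[
u_{k,t}(c)=Z^k_t\,\frac{c^{1-p_k}}{1-p_k},\qquad Z^k_t=\exp\big(-\beta_kt+\upsilon_k\cdot W_t-\tfrac12|\upsilon_k|^2t\big),\qquad p_k\in\R_{++}\setminus\{1\}.
\]
The numbers $\mu_k=a_kZ^k\hat c^{-p_k}/\xi$ sum to one, and $\pd\log\hat c/\pd\log a_k=\mu_k/\sum_jp_j\mu_j$. By induction, every derivative of $\log\hat c$ in $\log a$ is a smooth function of $\mu$ on the closed simplex, hence bounded. So $\psi$ and its derivatives are locally bounded by polynomials in $\xi^{\pm1}$ and $(Z^k)^{\pm1}$, and Assumption \ref{as:1} holds. Assumption \ref{as:2} holds in each of three cases.

In Case (I), the $p_k$ are distinct, $\beta_k=\beta$, $\upsilon_k=0$, and $\theta\ne0$ almost everywhere. Then $\hat c$ is a strictly monotone function of $e^{\beta t}\xi_t$, so its range on $[T',T]$ contains an interval. Distinct powers are linearly independent there.

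In Case (II), the $\beta_k$ are distinct, $p_k=p$, and $\upsilon_k=0$. Independence is that of the functions $e^{-\beta_kt}$.

In Case (III), the $\upsilon_k$ are distinct and the other parameters are common. This is Bewley's model with an imprecise drift. Suppose that $\sum_kz_kZ^k=0$ on $[T',T]$ along a path. Taking pathwise covariations with $W$ repeatedly gives $\sum_kz_kq(\upsilon_k)Z^k=0$ for every polynomial $q$, so $z=0$.

In each case the four parameter values may be arbitrarily close together. \hfill$\lozenge$

\medskip\textbf{Example 2. (Increasing indecisiveness)}\quad Let $m=1$, $n=2$, and $P\equiv(1,1)$. As in \cite[Xia, 2023, Ex.\ 2]{X}, the index set is $[0,M_t]$ with $M_t=1+\lambda_0\max_{s\le t}W_s$ and $\lambda_0>0$. Element $i$ gives attention $\chi_i$ to the first good; we take $\chi$ smooth, positive, bounded, and strictly increasing. Following the general formulation of that paper, an element counts only while its index is in the set. Consider the nine averages
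\[
u_{k,t}(c)=e^{-\beta t}\int_0^{M_t}e^{-ki}\,\frac{\chi_ic_1^{1-p}+c_2^{1-p}}{1-p}\,\dd i,\qquad k=1,\dots,9,
\]
with $Z=(t,M)$ and $p\in\R_{++}\setminus\{1\}$. Here $\psi$ is $\xi^{1-1/p}$ times a function with locally bounded $a$-derivatives, so Assumption \ref{as:1} holds. The average of $\chi$ under the density proportional to $e^{-ki}$ decreases strictly in $k$, which gives rank two. The marginal utilities of the second good are proportional to $(1-e^{-kM_t})/k$. They are independent whenever $M$ increases during $[T',T]$, an event of positive conditional probability. Thus the motion of the index set itself supplies the independent criteria. \hfill$\lozenge$

\medskip\textbf{Example 3. (Imprecise substitution)}\quad Let $n=2$. Suppose that $P$ stays in a compact subset of $\R^2_{++}$ and that $P_1/P_2$ is a.s.\ nonconstant on every $[T',T]$. Take $N=8$, $\beta>0$, and
\[
u_{k,t}(c)=e^{-\beta t}q_k^{-1}\log(\chi_kc_1^{q_k}+c_2^{q_k}),
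\]
where the $q_k\in(0,1)$ are distinct and the points $(q_k,\log\chi_k)$ are not collinear. Assumption \ref{as:1} holds, with $\psi$ affine in $\log\xi$. Put $s=c_1/c_2$. The marginal rates of substitution $\chi_ks^{q_k-1}$ are never all equal, which gives rank two. The functions $\chi_ks^{q_k}/(1+\chi_ks^{q_k})$ are analytic with distinct orders at zero, so they are independent on any interval. Since $s$ moves with the relative price, Assumption \ref{as:2} holds.

With commitment, every weight gives $\pi=\theta$ and $\kappa_t=\beta/(1-e^{-\beta(T-t)})$. Without commitment, Theorem \ref{thm:1} permits any smooth rule before $\tau$. In this example $X_\tau$ can be recovered from later wealth and market history. The strategy is therefore a function of current wealth and market history over the entire horizon. \hfill$\lozenge$

\section{Equilibrium asset prices}\label{s:4}

Let there be one good, with $P\equiv1$, and finitely many investors $i$, each with his own criteria. They own shares of a tree that pays a positive continuous dividend $\bar c$. Assets in zero net supply complete the market.

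An \emph{equilibrium} consists of a pair $(r,\theta)$, initial shares, and optimal behavior of the investors, such that their consumption sums to $\bar c$ and their wealth sums to the tree price $S_t=\xi_t^{-1}\E_t\int_t^T\xi_s\bar c_s\dd s$. Their exposures then sum to that of the tree, so asset markets clear. The equilibrium is \emph{with commitment} if each investor follows an optimal plan for one weight. It is \emph{sequential} if each follows a strictly sequentially optimal strategy.

\begin{theorem}\label{thm:2}
Take as a benchmark an equilibrium with commitment, with weights $w^{*i}$, in which Assumptions \ref{as:1} and \ref{as:2} hold for every investor. Let $(r,\theta)$ be any pair satisfying \eqref{e:int}. Let $(c^i)$ be any positive continuous adapted processes with sum $\bar c$, and let $\eps\in(0,T\wedge1)$.

Then there are a stopping time $\tau\le T-\eps$ with $\PP(\tau=T-\eps)\ge1-\eps$ and, for suitable initial shares, a sequential equilibrium with the following properties. Before $\tau$, its short rate, market price of risk, and allocation are $r$, $\theta$, and $(c^i)$. From $\tau$ on they are those of the benchmark. All weights of investor $i$ lie within $\eps$ of $w^{*i}$.
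\end{theorem}

With a representative investor there are no shares to choose. Return to the illustration of Section \ref{s:1}, with dividend volatility $\bar\sigma>0$ and risk aversion in $[p_-,p_+]$, where $p_-<p_+$. With commitment to any probability measure $w$ on this interval, the state price density is proportional to $e^{-\beta t}\int\bar c_t^{-p}w(\dd p)$. It\^o's formula gives
\[
\theta_t=\bar\sigma\,\frac{\int p\,\bar c_t^{-p}w(\dd p)}{\int\bar c_t^{-p}w(\dd p)}\in[p_-\bar\sigma,p_+\bar\sigma],
\]
and $r$ is bounded as well. A measure with four atoms, none at $p=1$, gives a benchmark covered by Case (I) of Example 1. Hence Theorem \ref{thm:2} applies however short the interval is.

In particular, take any pair $(r,\theta)$ generated by a model with fluctuating preferences. Up to $\tau$ it is also generated by this investor, whose criteria do not fluctuate at all.

\section{A restriction that survives}\label{s:5}

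\begin{theorem}\label{thm:3}
Let Assumption \ref{as:1} hold, and fix an initial wealth $y_0$. Consider a sequentially optimal strategy that satisfies (B) and has $V_\tau$ tame. Suppose that, for some weight $\bar w$ and constants $\eps,\Gamma\ge0$, the realized path satisfies
\[
|w_t(X_t)-\bar w|\le\eps\quad(t<\tau),\qquad|\pd_xV_\tau(X_\tau)|\le\Gamma .
\]
Then there is a constant $\eta$ such that
\begin{equation}\label{e:Euler}
\E\int_0^\tau\big|\nabla_c(\bar w\cdot u_t)(c_t)-\eta\,\xi_tP_t\big|^2\dd t\le K\eps^2(1+\Gamma)^2 .
\end{equation}
The constant $K$ depends only on $T$, $f$, $w^0$, the compact set in (B), and the bounds on $\log X$, $\log\pd_yX$, $\log C$, and $\pd_yC$ at $y_0$. If $\eps=0$ and $\varpi\equiv\bar w$, the realized plan is the $\bar w$-optimal plan.
\end{theorem}

For $N=1$ the last statement says that complete preferences allow only Merton's plan among these strategies. So Theorem \ref{thm:1} comes from incompleteness, and Definition \ref{def:3} alone does not produce it.

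Suppose next that $\tau$ is chosen as in Theorem \ref{thm:1}, and that the settlement is sufficiently close to $w^*$ and does not depend on wealth. The bounds in the proof of Lemma \ref{lem:1} then give a value of $\Gamma$ common to all such settlements. By \eqref{e:Euler}, a fixed rule that violates the Euler equation for $w^*$ cannot be supported by weights close enough to $w^*$. The dependence of future weights on the investor's own wealth is therefore essential to Theorem \ref{thm:1}. Since $K$ depends on the rule, this restriction is not uniform over rules.

\section{Conclusions}\label{s:6}

An investor who commits to a weight behaves like one with a single utility, and in the power utility illustration a narrow family of utilities gives a narrow range of Sharpe ratios. Under our assumptions, this connection disappears when he can revise his weight. Arbitrarily small revisions support every smooth rule and, in a one-good economy, every interest rate and market price of risk, up to a late stopping time. A test of the kind envisaged in \cite[Xia, 2023]{X} therefore needs a hypothesis about how weights are selected. Commitment is one such hypothesis, and Theorem \ref{thm:3} suggests a weaker one.

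Our theorems do not cover families spanned by only two or three criteria, including the time-invariant examples of that paper. They also do not cover equilibrium notions that require the gain to be $o(h)$ uniformly over deviations with unbounded leverage. Whether the memory of $X_\tau$ can be removed in general, as it can in Example 3, remains open.

\appendix
\section{Mathematical proofs}\label{A}

We begin with two preliminary facts.

\medskip\noindent\emph{Demand.} Differentiating the first-order condition for $\hat c_t(a)$ gives
\begin{equation}\label{e:psi}
\nabla\psi_t=u_t(\hat c_t),\qquad\nabla^2\psi_t=\pd_cu_t\,\big[-\nabla_c^2(a\cdot u_t)\big]^{-1}(\pd_cu_t)^{\top},\qquad\xi_tP_t\cdot\hat c_t=a\cdot\nabla\psi_t-\psi_t .
\end{equation}
For a weight $w$, the expenditure $P_t\cdot\hat c_t(\varsigma w)$ therefore has $\varsigma$-derivative $\varsigma w^\top\nabla^2\psi_tw/\xi_t>0$. For every $c^\circ\in\R^n_{++}$, concavity gives
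\[
\big(\nabla_c(w\cdot u_t)(c^\circ)-\xi_tP_t/\varsigma\big)\cdot\big(\hat c_t(\varsigma w)-c^\circ\big)\ge0 .
\]
Taking $c^\circ$ small and $\varsigma\to0$ shows that the expenditure tends to $0$. Taking $c^\circ$ large and $\varsigma\to\infty$ shows that it tends to $\infty$. Hence the bundle $c_t(y)$ in Definition \ref{def:2} is a smooth function of $(Z_t,P_t,C_t(y))$, and
\begin{equation}\label{e:Lambda}
\nabla_c(w^0\cdot u_t)(c_t(y))=\Lambda_t(y)P_t,\qquad\Lambda_t(y)>0 .
\end{equation}
Under (B), $\log\Lambda$ and the logarithms of the components of $c$ are tame.

\medskip\noindent\emph{Localization.} Let $U^1,U^2,\dots$ be continuous adapted processes on $[0,T']$. Choose constants $k_j>|U_0^j|$ with $\PP(\sup_t|U^j_t|\ge k_j)\le\eps2^{-j}$. Let $\tau$ be the infimum of $T'$ and the times at which $|U^j|$ reaches $k_j$. Then $\tau$ is a stopping time, $\PP(\tau=T')\ge1-\eps$, and every $U^j$ is bounded on $[0,\tau]$.

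\bigskip\noindent\textbf{Lemma \ref{lem:1}}
\begin{proof}
Put
\[
\Psi_t(a)=\E_t\int_t^T\psi_s(a)\dd s,\qquad\mathcal X_t(a)=\frac{a\cdot\nabla\Psi_t(a)-\Psi_t(a)}{\xi_t}.
\]
By \eqref{e:psi}, the plan $\hat c(a)$ has utility vector $\nabla\Psi_t(a)$ and costs $\mathcal X_t(a)$ at date $t$. Also $\nabla\mathcal X_t=\nabla^2\Psi_t\,a/\xi_t$.

The variable $\int_0^T\psi_s\dd s$ is Bochner integrable in each separable Banach space $C^j([1/j,j]^N)$. Approximate it by simple variables and apply Doob's maximal inequality. Since Brownian martingales are continuous, $\Psi$ has a version whose $a$-derivatives are all jointly continuous in $(t,a)$.

Let $m_j$ be the minimum over $\varsigma\in[1/j,j]$ of the least eigenvalue of $\int_{T'}^T\nabla^2\psi_s(\varsigma w^*)\dd s$. By \eqref{e:psi}, $m_j\ge0$, and $m_j>0$ on the event in Assumption \ref{as:2}(ii). The martingale $\E_t[m_j]$ is thus positive at $T'$, and hence on $[0,T']$. Since $\nabla^2\Psi_t(\varsigma w^*)\succeq\E_t[m_j]I$, this Hessian is a.s.\ positive definite for all $t\le T'$ and $\varsigma>0$.

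The cost $\mathcal X_t(\varsigma w^*)$ tends to $0$ as $\varsigma\to0$ and to $\infty$ as $\varsigma\to\infty$, a.s.\ uniformly in $t\le T'$. Both limits follow from monotone convergence and Doob's inequality. For the first, apply them to the total deflated expenditure. For the second, apply them to the deflated expenditure on $[T',T]$, truncated at an arbitrary level. Therefore $\mathcal X_t(\varsigma w^*)=x$ has a unique solution $\varsigma_t(x)$, which is continuous in $t$ and smooth and increasing in $x$.

As the countable family take $\log\xi_t$ and, for $j\ge2$,
\[
\|\Psi_t\|_{C^j([1/j,j]^N)},\qquad\sup_{\varsigma\in[1/j,j]}\big\|\nabla^2\Psi_t(\varsigma w^*)^{-1}\big\|,\qquad\log\varsigma_t(j^{\pm1}).
\]
Suppose that they are bounded up to $\tau$. Then $\Phi(x,w^*)=\nabla\Psi_\tau(\varsigma_\tau(x)w^*)$ is tame, by implicit differentiation. The definition of $\psi$ gives $a\cdot\Phi(x,w)\le\Psi_\tau(a)+\xi_\tau x$, which is the linear bound in (F).

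Let $Q$ be the orthogonal projection onto $\nu^\perp$, and define
\[
\mathcal T(a)=\big(\mathcal X_\tau(a),\,Q\nabla\Psi_\tau(a)\big)\in\R\times\nu^\perp .
\]
Its derivative is $\nabla^2\Psi_\tau(a)$ followed by the map $z\mapsto(a\cdot z/\xi_\tau,Qz)$. It is invertible on the open set $O=\{a:a\cdot\nu>0,\ \nabla^2\Psi_\tau(a)\succ0\}$.

The map $\mathcal T$ is also injective on $O$. Suppose that $\mathcal T(a)=\mathcal T(a')$, so that $\nabla\Psi_\tau(a)-\nabla\Psi_\tau(a')=k\nu$ for some $k$. The two plans cost the same, and each is optimal for its own coefficients. Hence $k\,a\cdot\nu\ge0\ge k\,a'\cdot\nu$, and $k=0$. The convex function $\Psi_\tau$ is then affine between $a$ and $a'$. This forces $a=a'$, because its Hessian at $a$ is positive definite. So $\mathcal T$ has a smooth $\F_\tau$-measurable inverse on $\mathcal T(O)$.

For $x$ in a compact interval, the point $\varsigma_\tau(x)w^*$ lies in a deterministic compact set. We have deterministic bounds on $(D\mathcal T)^{-1}$ at that point and on all derivatives of $\mathcal T$ near it. By the quantitative inverse function theorem, $\mathcal T^{-1}$ is defined on a ball of deterministic radius about $(x,Q\Phi(x,w^*))$, with deterministic bounds on its derivatives. Let $\bar\varpi(x,z)$ be the weight proportional to $\mathcal T^{-1}\big(x,Q(\Phi(x,w^*)+z)\big)$. For a sufficiently small radius it has all the properties in (F).
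\end{proof}

\noindent\textbf{Lemma \ref{lem:2}}
\begin{proof}
Let $H=(w^0)^\perp$, and let $E$ be the union over $(z,c)$ of the subspaces $H\cap\operatorname{range}\pd_cf(z,c)$. A vector $\pd_cf\,q$ lies in $H$ exactly when $q\cdot\nabla_c(w^0\cdot f)=0$. This gradient is positive, so the condition determines the first coordinate of $q$ smoothly from the others. Thus $E=\{0\}$ if $n=1$, and in general $E$ is a smooth image of a manifold of dimension $d+2n-1$.

Choose successively in $H$
\[
\nu\notin E\ \text{ with }\ w^*\cdot\nu>0,\qquad e_1\notin E+\R\nu,\qquad e_2\notin E+\R\nu+\R e_1 .
\]
Each excluded set is a smooth image of a manifold of dimension at most $d+2n+1$, or at most $2$ if $n=1$. This is less than $\dim H=N-1$, so the excluded sets are null in $H$. The condition $w^*\cdot\nu>0$ defines an open half of $H$, since $w^*\ne w^0$. Hence the choices are possible.

If $\pd_cf\,q+k_0\nu+k_1e_1+k_2e_2=0$, then $\pd_cf\,q\in E$. This gives $k_2=k_1=k_0=0$ in turn, and then $q=0$ because $\pd_cf$ has rank $n$.
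\end{proof}

\noindent\textbf{Proposition \ref{pro:1}}
\begin{proof}
Choose a weight $w^0\ne w^*$ within $\eps/2$ of $w^*$, and take $\nu,e_1,e_2$ from Lemma \ref{lem:2}. Primes denote derivatives. The letter $K$ denotes deterministic bounds that are valid for labels in a given compact interval.

\medskip\noindent\emph{Step 1: the marginal value of the label.} For $t\le\tau$ define the following fields in $y$:
\begin{equation}\label{e:fields}
J_t=\pd_yX_t,\qquad D_t=\exp\int_0^t\frac{\pd_yC_s}{J_s}\dd s,\qquad\rho_t=D_t\xi_tJ_t,\qquad A_t=\int_0^t\frac{\pd_y[u_s(c_s(y))]}{\rho_s}\dd s .
\end{equation}
By (B), $\log D$, $\log\rho$, and $A$ are tame. The local martingale $M=\xi X+\int_0^\cdot\xi C\,\dd s$ is tame up to $\tau$. So it is a martingale, and so is $\pd_yM$, by dominated convergence. The product rule gives $\dd\rho=D\,\dd(\pd_yM)$. Hence $\rho$ is a bounded positive martingale on $[0,\tau]$.

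Given a tame $\F_\tau$-measurable field $\Theta(y)\in\R^N$ and a stopping time $\sigma\le\tau$, put
\[
F_\sigma(y)=\int_\sigma^\tau u_s(c_s(y))\dd s+\Theta(y),\qquad B=\Theta'/\rho_\tau+A_\tau .
\]
Since $\E_\sigma\int_\sigma^\tau\rho_s\dd A_s=\E_\sigma[\rho_\tau(A_\tau-A_\sigma)]$, we obtain
\begin{equation}\label{e:marg}
\E_\sigma[F_\sigma']=\E_\sigma[\rho_\tau(B-A_\sigma)] .
\end{equation}
By continuity and local boundedness, this also holds at $\F_\sigma$-measurable labels.

Let $\Theta^0(y)=\Phi(X_\tau(y),w^*)$ and $R=(\Theta^0)'/\rho_\tau+A_\tau$. Both are tame. We shall construct $\Theta$ close to $\Theta^0$, with $B$ oscillating around $R$.

\medskip\noindent\emph{Step 2: a loop.} Extend $e_1,e_2$ to a basis $e_1,\dots,e_{N-1}$ of $(w^0)^\perp$, and put $e_0=(1,\dots,1)$. Let $(e_k^*)$ be the dual basis of $\R^N$. Let $\alpha=\alpha(y)\in(0,1)$ be a smooth deterministic function, to be chosen in Step 3. For an angle $\phi$ set
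\begin{gather*}
o=\cos\phi\,e_1+\sin\phi\,e_2,\qquad b=\pd_\phi o,\qquad g=e_0+\sum_{k=3}^{N-1}\cos(k\phi)\,e_k,\qquad v=\alpha g-o,\\
\ell=\alpha^{-1}\Big(e_0^*+2\sum_{k=3}^{N-1}\cos(k\phi)\,e_k^*\Big)-2\cos\phi\,e_1^*-2\sin\phi\,e_2^* .
\end{gather*}
For $z\in\R^N$ define
\[
\mathcal B(y,\phi,z)=\alpha^{-2}b+(\ell\cdot z)\,v .
\]
The functions $1,\cos\phi,\sin\phi,\cos3\phi,\dots$ are orthogonal, so
\begin{equation}\label{e:mean}
\frac1{2\pi}\int_0^{2\pi}\mathcal B(y,\phi,z)\,\dd\phi=z .
\end{equation}

\medskip\noindent\emph{Step 3: the weights.} For $t\le\tau$, let $\lambda=\lambda_t(y,\phi)\in\R^N$ be the solution of least norm of the $n+3$ equations
\begin{gather*}
\pd_cu_t(c_t(y))^\top\lambda=0,\qquad\lambda\cdot\nu=0,\qquad\lambda\cdot(o-\alpha g)=\alpha,\\
\lambda\cdot(b-\alpha^2A_t)=\alpha^2\Big(w^0\cdot A_t+\frac{\Lambda_t}{\xi_tD_t}\Big).
\end{gather*}
At $\alpha=0$ the coefficient matrix is $[\pd_cu,\nu,o,b]^\top$. By Lemma \ref{lem:2} and (B), its least singular value is at least $1/K$. For small $\alpha$ the system is therefore solvable, and $|\lambda|\le K\alpha$ with $K$ independent of $\alpha$. The solution is adapted, continuous in $t$, and smooth in $(y,\phi)$.

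Put $w=w^0+\lambda$. Recall that $w^0\cdot g=1$ and that $w^0$ is orthogonal to $\nu$, $o$, and $b$. With \eqref{e:Lambda}, the four conditions become
\begin{equation}\label{e:w}
\nabla_c(w\cdot u_t)(c_t)=\Lambda_tP_t,\qquad w\cdot\nu=0,\qquad w\cdot v=0,\qquad\xi_tD_t\,w\cdot(\alpha^{-2}b-A_t)=\Lambda_t .
\end{equation}
Both $\pd_\phi b=-o$ and $\pd_\phi v$ are orthogonal to $w^0$. Also $\lambda\cdot o=\alpha(1+\lambda\cdot g)\ge\alpha/2$ for small $\alpha$, and $|\ell|\le K/\alpha$. Hence, whenever $|z-R(y)|\le1$,
\begin{equation}\label{e:turn}
w\cdot\pd_\phi\mathcal B(y,\phi,z)=-\alpha^{-2}\lambda\cdot o+(\ell\cdot z)\,\lambda\cdot\pd_\phi v\le-\frac1{2\alpha}+K\le-1,
\end{equation}
provided that $\alpha$ is small.

All these smallness requirements are deterministic and uniform on compact intervals of labels. We now fix a smooth positive function $\alpha(y)$ that meets them. We also take it small enough that $|\lambda|\le\frac12\min_kw^0_k$ and that the normalization of $w$ is within $\eps/2$ of $w^0$. Normalization does not affect the sign of a gain, so we continue to work with $w$.

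\medskip\noindent\emph{Step 4: integrating the loop.} The angle will be a smooth deterministic function $\phi(y)$. Its derivative will be positive, nonincreasing on $(0,y_0]$, and nondecreasing on $[y_0,\infty)$. Such a derivative can exceed any prescribed constants on the intervals $[y_j,y_{j+1}]$, where $y_j=2^jy_0$ and $j\in\mathbb Z$.

We construct a field $\Xi$ with $\Xi(y_0)=0$, working outward from $y_0$. We describe the intervals with $j\ge0$; those to the left are treated symmetrically. Let $\iota_j\ge0$ be a smooth function of integral one with compact support in $(y_j,y_{j+1})$. Given $\Xi(y_j)$, define on $[y_j,y_{j+1}]$
\[
\hat R=R-\frac{\iota_j\,\Xi(y_j)}{\rho_\tau},\qquad B(y)=\mathcal B(y,\phi(y),\hat R(y)),\qquad\Xi'=\rho_\tau(B-R).
\]
The correction in $\hat R$ removes the error inherited from the previous interval, since
\begin{equation}\label{e:Xi}
\Xi(y)=\Xi(y_j)\Big(1-\int_{y_j}^y\iota_j\Big)+\int_{y_j}^y\rho_\tau(B-\hat R).
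\end{equation}

Choose decreasing constants $\eps_j>0$ such that $2\eps_j\le\varrho(X_\tau(y))$ and $\eps_j\iota_j\le\rho_\tau$ on $[y_j,y_{j+1}]$. Suppose inductively that $|\Xi(y_j)|\le\eps_j$. Then $|\hat R-R|\le1$, and $\hat R'$ has a deterministic bound that does not depend on the function $\phi$. By \eqref{e:mean}, the function
\[
\mathcal H(y,\phi)=\rho_\tau(y)\int_0^\phi\big(\mathcal B(y,s,\hat R(y))-\hat R(y)\big)\dd s
\]
is periodic in $\phi$. So $\mathcal H$ and its partial derivative $\pd_y\mathcal H$ have such bounds too. Integration by parts turns the last integral in \eqref{e:Xi} into
\[
\Big[\frac{\mathcal H}{\phi'}\Big]_{y_j}^y-\int_{y_j}^y\mathcal H\,\dd\Big(\frac1{\phi'}\Big)-\int_{y_j}^y\frac{\pd_y\mathcal H}{\phi'} .
\]
Because $\phi'$ is monotone, its norm is at most $K/\min_{[y_j,y_{j+1}]}\phi'$. We require $\phi'$ to be large enough that this is at most $\eps_{j+1}$. Then $|\Xi|\le2\eps_j$ on the interval and $|\Xi(y_{j+1})|\le\eps_{j+1}$, which closes the induction.

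Near each $y_j$ we have $\hat R=R$, so the pieces join smoothly. Thus $\Xi$ is tame and $\F_\tau$-measurable, and $|\Xi(y)|\le\varrho(X_\tau(y))$. Define
\[
\varpi(x)=\bar\varpi\big(x,\Xi(X_\tau^{-1}(x))\big),\qquad\Theta=\Theta^0+\Xi .
\]
By (F), $V_\tau$ is tame, $|\varpi-w^*|\le\eps$, and $\varpi(X_\tau(y_0))=w^*$. Here tameness is read in the label, as it is used throughout: $V_\tau\circ X_\tau$ is tame. Moreover
\begin{equation}\label{e:Theta}
V_\tau(X_\tau(y))\in\Theta(y)+\R\nu,\qquad\Theta'=\rho_\tau(B-A_\tau).
\end{equation}
The weight at date $t$ and wealth $X_t(y)$ is $w=w^0+\lambda_t(y,\phi(y))$.

We impose one more requirement on $\phi'$. Let $\hat F_\sigma=F_\sigma\circ X_\sigma^{-1}$. At $x=X_\sigma(y)$,
\[
\hat F_\sigma''=\frac{F_\sigma''}{J_\sigma^2}-\frac{F_\sigma'\,\pd_yJ_\sigma}{J_\sigma^3}=\frac{\rho_\tau\,\phi'}{J_\sigma^2}\,\pd_\phi\mathcal B+O(1).
\]
The remainder has a deterministic bound on each interval that does not depend on the function $\phi$. By \eqref{e:turn} we may therefore require from the outset that $\phi'$ be large enough to give
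\begin{equation}\label{e:SOC}
X_\sigma(y)^2\;w\cdot\hat F_\sigma''(X_\sigma(y))\le-2
\end{equation}
pathwise, for all $y$ and all $t\le\sigma\le\tau$. The strategy is now fixed. From here on, $K$ may depend on $\alpha$, $\phi$, and the deviation.

\medskip\noindent\emph{Step 5: verification.} Fix $t$, $x$, and a deviation, and work on $\{t<\tau\}$. The label $y=X_t^{-1}(x)$ is $\F_t$-measurable. After partitioning, we may assume that it lies in a deterministic compact interval. Let $w$ be the weight at $(t,x)$, and let $Y=\tilde X/X$. It\^o's formula gives
\begin{equation}\label{e:Y}
\dd Y_s=Y_s\big[(\kappa_s-P_s\cdot\gamma_s)\dd s+\delta_s\cdot\dd\hat W_s\big],\qquad\dd\hat W_s=\dd W_s+(\theta_s-\pi_s)\dd s,\qquad Y_t=1 .
\end{equation}
The process $\zeta_s=\xi_sX_s\exp(\int_t^s\kappa)/(\xi_tx)$ solves $\dd\zeta=\zeta(\pi-\theta)\cdot\dd W$. It is bounded above and away from zero on $[t,\tau]$. Under the conditional measure with density $\zeta_\tau$, the process $\hat W$ is a Brownian motion on $[t,\tau]$, and \eqref{e:Y} has bounded coefficients. Standard moment estimates and the It\^o isometry apply under that measure. Since $\zeta_\sigma^{-1}\to1$ boundedly as $h\downarrow0$, they give
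\begin{equation}\label{e:mom}
\E_t\sup_{s\in[t,\sigma]}|Y_s-1|^p\le K_ph^{p/2}\quad(p\ge1),\qquad h^{-1}\E_t(Y_\sigma-1)^2\to|\delta_t|^2 .
\end{equation}

Because $w\cdot\nu=0$, \eqref{e:Theta} gives $w\cdot V_\sigma=\E_\sigma[w\cdot\hat F_\sigma]$. Because $w\cdot v=0$, the variable $w\cdot B(y)=\alpha^{-2}w\cdot b$ is $\F_t$-measurable. So \eqref{e:marg} yields
\[
\E_\sigma[w\cdot\hat F_\sigma'(X_\sigma)]=\xi_\sigma\eta_\sigma,\qquad\text{where }\eta_s:=D_s\,w\cdot(\alpha^{-2}b-A_s).
\]
By \eqref{e:fields} and \eqref{e:w}, we have $|\eta_\sigma-\eta_t|\le Kh$ and $\xi_t\eta_t=\Lambda_t>0$. We claim that
\begin{equation}\label{e:Taylor}
w\cdot\big(V_\sigma(\tilde X_\sigma)-V_\sigma(X_\sigma)\big)\le\eta_\sigma\xi_\sigma(\tilde X_\sigma-X_\sigma)-(Y_\sigma-1)^2+K|Y_\sigma-1|^3 .
\end{equation}

By (B) there is a constant $k_0\in(0,1)$ such that, on $\{|Y_\sigma-1|\le k_0\}$, all wealth levels between $X_\sigma$ and $\tilde X_\sigma$ have labels in a fixed compact interval. On this event \eqref{e:Taylor} follows from Taylor's formula, \eqref{e:SOC}, and tameness.

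For the complementary event, concavity and (B) give $w\cdot u_s(c)\le K(1+P_s\cdot c)$. Together with the linear bound in (F) and the supermartingale property of $\xi X+\int\xi C$, this gives $w\cdot V_\sigma(x')\le K(1+x')$ for every $x'>0$. The left side of \eqref{e:Taylor} is then at most $K(1+Y_\sigma)$. Since $|Y_\sigma-1|>k_0$, the cubic term dominates all the others once its constant is large enough. This proves the claim, and it shows that $G_h$ is well defined.

The process $\xi\tilde X+\int\xi P\cdot\tilde c$ is a supermartingale, and the corresponding undisturbed process is a martingale. Hence
\[
\E_t[\xi_\sigma(\tilde X_\sigma-X_\sigma)]\le-\E_t\int_t^\sigma\xi_sP_s\cdot(\tilde c_s-c_s)\dd s .
\]
Replacing $\eta_\sigma$ by $\eta_t$ in \eqref{e:Taylor} costs $O(h^{3/2})$ in conditional expectation, by \eqref{e:mom}. Therefore
\[
G_h\le\E_t\int_t^\sigma\big[w\cdot(u_s(\tilde c_s)-u_s(c_s))-\eta_t\xi_sP_s\cdot(\tilde c_s-c_s)\big]\dd s-\E_t(Y_\sigma-1)^2+Kh^{3/2}.
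\]
The integrand is right-continuous and at most $K(1+\sup Y)$. Fatou's lemma and \eqref{e:mom} give
\[
\limsup\frac{G_h}h\le w\cdot\big(u_t(\tilde c_t)-u_t(c_t)\big)-\Lambda_tP_t\cdot(\tilde c_t-c_t)-|\delta_t|^2 .
\]
By the first identity in \eqref{e:w} and strict concavity, the right side is nonpositive. It vanishes only if $\tilde c_t=c_t$ and $\delta_t=0$.
\end{proof}

\noindent\textbf{Theorem \ref{thm:1}}
\begin{proof}
Put $T'=T-\eps$. Condition (B) amounts to the boundedness of countably many continuous adapted processes. These are $\log\xi$, the components of $\log P$, a continuous proper function of $Z$, and the $C^j([1/j,j])$ norms of $\log X_t$, $\log\pd_yX_t$, and $\log C_t$. Add the processes of Lemma \ref{lem:1}. Add also $\log X_t^{-1}(j^{\pm1})$, so that tameness in wealth and tameness in the label coincide. Localization gives a stopping time that satisfies (i), (B), and (F). Now apply Proposition \ref{pro:1}, with $y_0$ the initial wealth.
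\end{proof}

\noindent\textbf{Theorem \ref{thm:2}}
\begin{proof}
Let $\xi^*$, $c^{*i}$, and $X^{*i}$ be the state price density, consumption, and wealth in the benchmark. Let $\xi^\circ$ be the state price density of the prescribed pair $(r,\theta)$. On $[0,T-\eps]$, localize the following processes for all investors: those of Lemma \ref{lem:1} in the benchmark market, a continuous proper function of each factor, and $\log\xi^\circ$, $\log c^i$, $\log X^{*i}$. This defines $\tau$.

Use $(r,\theta)$ before $\tau$ and the benchmark coefficients afterward. The resulting density $\xi$ equals $\xi^\circ$ up to $\tau$ and satisfies $\xi_s/\xi_\tau=\xi_s^*/\xi_\tau^*$ for $s\ge\tau$. The ratio $k=\xi/\xi^*$ is bounded above and away from zero. Since $\psi(a)=k\psi^*(a/k)$, Assumption \ref{as:1} still holds. Optimal plans from $\tau$ depend only on the ratios $\xi_s/\xi_\tau$, so (F) also holds for every investor.

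For $t\le\tau$ define
\[
X_t^i=\xi_t^{-1}\E_t\Big[\int_t^\tau\xi_sc_s^i\dd s+\xi_\tau X_\tau^{*i}\Big].
\]
This process is continuous, bounded, and bounded away from zero. By martingale representation it solves \eqref{e:X} with $\kappa^i=c^i/X^i$ and some locally square-integrable $\pi^i$. Extend these after $\tau$ by $\kappa^i_\tau$ and $0$, and use them at all wealth levels. This is a smooth rule with flow $yX_t^i/X_0^i$ up to $\tau$, and it satisfies (B).

Proposition \ref{pro:1}, with $y_0=X_0^i$, gives a strictly sequentially optimal strategy with weights within $\eps$ of $w^{*i}$. Under it, investor $i$ consumes $c^i$ before $\tau$. He reaches $\tau$ with wealth $X_\tau^{*i}$ and settles on $w^{*i}$, so he consumes $c^{*i}$ afterward. Total consumption is therefore $\bar c$ throughout. Each investor's wealth is the present value of his remaining consumption, so total wealth is $S$. Take the initial shares to be $X_0^i/S_0$.
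\end{proof}

\noindent\textbf{Theorem \ref{thm:3}}
\begin{proof}
Use Step 1 of the proof of Proposition \ref{pro:1} with $\Theta=V_\tau\circ X_\tau$, evaluating all fields at $y_0$. Then $|B|\le K(1+\Gamma)$. The process $B_t=\E_t[\rho_\tau B]/\rho_t$ is a bounded martingale on $[0,\tau]$ under the measure $\tilde\PP$ with density $\rho_\tau$. Let $\Sigma$ be its $N\times m$ diffusion coefficient. By \eqref{e:marg} and the martingale isometry,
\begin{equation}\label{e:Sigma}
\pd_xV_t(X_t)=\xi_tD_t(B_t-A_t),\qquad\tilde\E\int_0^\tau\|\Sigma_t\|^2\dd t\le K(1+\Gamma)^2 .
\end{equation}

We first derive the necessary conditions. Fix $t$, write $w=w_t(X_t)$, and put $\eta_s=D_sw\cdot(B_s-A_s)$. Take a constant deviation $(\gamma,\delta)$, and switch it to $(c_s/X_s,0)$ once $|Y-1|$ reaches the constant $k_0$ of Step 5. The switch freezes $Y$, so all wealth processes are bounded and the budget relation holds with equality. Taylor's formula gives
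\begin{align*}
G_h\ge{}&\E_t\int_t^\sigma\big[w\cdot(u_s(\tilde c_s)-u_s(c_s))-\eta_t\xi_sP_s\cdot(\tilde c_s-c_s)\big]\dd s\\
&+\E_t\big[\xi_\sigma X_\sigma(\eta_\sigma-\eta_t)(Y_\sigma-1)\big]-K'\,\E_t(Y_\sigma-1)^2 ,
\end{align*}
where $K'$ may depend on second derivatives of the strategy, but not on $(\gamma,\delta)$.

The processes $\rho$ and $\rho B$ are bounded $\PP$-martingales. Almost every $t$ is a Lebesgue point, in $L^2(\PP)$, of their integrands. For such $t$, on $\{t<\tau\}$,
\[
B_\sigma-B_t=\Sigma_t(W_{t+h}-W_t)+o(\sqrt h),\qquad Y_\sigma-1=\delta\cdot(W_{t+h}-W_t)+o(\sqrt h)
\]
in $L^2$. The second expansion follows from \eqref{e:Y} and $\E\int_0^\tau|\pi-\theta|^2\dd s<\infty$, which holds because $\zeta$ is bounded above and away from zero. Divide by $h$ and pass to an a.s.\ convergent subsequence. Sequential optimality gives
\[
w\cdot\big(u_t(X_t\gamma)-u_t(c_t)\big)-\eta_t\xi_tP_t\cdot(X_t\gamma-c_t)+\xi_tX_tD_t\,w^\top\Sigma_t\delta-K'|\delta|^2\le0 .
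\]
This holds a.s.\ for all rational $(\gamma,\delta)$, and hence for all $(\gamma,\delta)$. The left side vanishes at $(c_t/X_t,0)$, so its gradient vanishes there. Thus, for almost every $(t,\omega)$ with $t<\tau$,
\begin{equation}\label{e:FOC}
\nabla_c(w_t\cdot u_t)(c_t)=\xi_tD_t\big(w_t\cdot(B_t-A_t)\big)P_t,\qquad w_t^\top\Sigma_t=0 .
\end{equation}

Now put $\bar\eta_t=D_t\bar w\cdot(B_t-A_t)$ and $\mathcal E_t=\nabla_c(\bar w\cdot u_t)(c_t)-\bar\eta_t\xi_tP_t$. Both identities in \eqref{e:FOC} are linear in the weight. Subtracting them from the corresponding expressions for $\bar w$ gives
\[
|\mathcal E_t|\le K\eps(1+\Gamma),\qquad|\bar w^\top\Sigma_t|\le\eps\|\Sigma_t\| .
\]
Since $\pd_yC=P\cdot\pd_yc$, the definitions \eqref{e:fields} give
\[
\dd\bar\eta_t=-\frac{\mathcal E_t\cdot\pd_yc_t}{\xi_tJ_t}\dd t+D_t\,\bar w\cdot\dd B_t .
\]
By \eqref{e:Sigma} and Doob's inequality, $\tilde\E\sup_{t\le\tau}|\bar\eta_t-\bar\eta_0|^2\le K\eps^2(1+\Gamma)^2$. The density $\rho_\tau$ is bounded away from zero, so the same estimate holds under $\PP$. Together with the bound on $\mathcal E$, this proves \eqref{e:Euler} with $\eta=\bar\eta_0$. The constant $K'$ does not enter these bounds.

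Finally, suppose that $\eps=0$ and $\varpi\equiv\bar w$. Then $\bar\eta\equiv\eta$ and $\mathcal E=0$. After $\tau$ the plan is $\hat c(\varsigma\bar w)$ for some $\F_\tau$-measurable $\varsigma$. The envelope theorem gives $\xi_\tau/\varsigma=\bar w\cdot\pd_xV_\tau(X_\tau)=\xi_\tau\eta$. Hence $\eta>0$, and the plan is $\hat c(\bar w/\eta)$ on all of $[0,T]$. It exhausts the budget, so it is the $\bar w$-optimal plan.
\end{proof}

\end{document}
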